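\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TCE}{\mathrm{TCE}}
\newcommand{\CE}{\widehat{\mathrm{CE}}^{\mathrm{1bit}}_M}
\newcommand{\hD}{\widehat{\Delta}}

\title{A Short Consistency Proof for Calibration Evaluation\\
from One-Bit Threshold Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration error of a binary classifier can be estimated even when each
predicted probability is seen only through one comparison with a threshold.
\citet{plaud2026} proved this for an estimator with $M$ bins and $N$ samples,
bounding its mean squared error by $C_L(M^3/N+M^{-2})$ when the calibration
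function is $L$-Lipschitz. We give a half-page proof of their theorem. By the
mean value theorem, the True Calibration Error is exactly a sum of $M$ absolute
values, as is the estimator, and the triangle inequality compares the two sums
term by term. The argument needs neither the Efron--Stein inequality nor a
bound on cancellation within bins, and it gives the explicit constant
$C_L=1+(L+\frac12)^2$. Finally, a constant classifier shows that the resulting
bound has the correct worst-case order for this estimator.
\end{abstract}

\section{Introduction}

A probabilistic classifier is calibrated when, among the inputs that receive a
given score, the frequency of positive labels equals that score. The usual way
to measure departures from this property is to sort the scores into bins
\citep{naeini2015,guo2017}, which is impossible when an interface keeps them
hidden.

\citet{plaud2026} showed that much less information is enough. In their model
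of \emph{one-bit threshold access}, the evaluator picks a threshold for each
labeled example and learns on which side of it the score falls. Their main
result, Theorem~1 of their paper, gives a consistent estimator of the True
Calibration Error (TCE) in this model, together with a convergence rate. The
proof studies the bias and the variance of this nonlinear estimator separately.
It passes through two binned approximations of the TCE, bounds three bias terms,
one of them by a result of \citet{futami2024}, and controls the variance with
the Efron--Stein inequality.

We show that these steps can be skipped if each bin estimate is compared with a
different target. We choose the targets so that their absolute values add up to
the TCE exactly. What remains is the mean and variance of a difference of two
sample averages.

This note makes two contributions:
\begin{itemize}
    \item We prove Theorem~1 of \citet{plaud2026}, for the same estimator and
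    with no additional assumption, from the mean value theorem and the triangle
    inequality (Section~\ref{sec:main}).
    \item We check on an example that this direct argument loses only a
    constant factor in the worst case, for fixed $L$
    (Section~\ref{sec:tight}). The main proof does not use the example.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

Throughout, $(X,Y)\sim\mathcal D$ is an input with a label $Y\in\{0,1\}$, and
$S=f(X)\in(0,1)$ is the score of a fixed classifier. Its calibration function
and its TCE are
\[
    c_f(s):=\E[Y\mid S=s],
    \qquad
    \TCE:=\E\big[|c_f(S)-S|\big].
\]

\subsection{Binned Calibration Error}

Analyses of binned estimators commonly go through a population version of the
estimator, in which $c_f(S)-S$ is averaged over each bin before the absolute
value is taken. Residuals of opposite signs then cancel, so this quantity can
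be smaller than the TCE \citep{kumar2019}. For $M$ bins of equal width,
\citet[Theorem~3]{futami2024} bound the gap by $(L+1)/M$, assuming that $c_f$
is $L$-Lipschitz and that $S$ has a density. They treat the sampling error by
McDiarmid's inequality. \citet{fujisawa2025} carry the same decomposition to
multiclass problems.

The closest work is that of \citet{plaud2026}, whose proof is the only one we
know in the one-bit setting. The access model, the estimator and the rate are
theirs. So is the computation of the mean and variance of a single bin estimate
(their Lemmas~1 and~2), which we redo in full below. The difference lies in the
passage from single bins to the TCE.

\subsection{Plug-In Estimation of Norms}

Both of our tools are classical. Writing an integral exactly as a Riemann sum is
a textbook use of the mean value theorem. Bounding the error of an estimated
norm by the norm of the estimation error is the standard first step for plug-in
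estimators; see \citet{lepski1999} and \citet{jiao2018} for the estimation of
$L_1$ norms and for methods that improve on the plug-in rule. We claim only that
these two tools suffice here.

\section{Problem Setup and the One-Bit Estimator}
\label{sec:setup}

We recall the construction of \citet{plaud2026}. A query at threshold $t$
returns $Q_t(X):=\one\{f(X)\ge t\}$, so that $Q_0=1$ and $Q_1=0$. For integers
$1\le M\le N$, the thresholds, bins and midpoints are
\[
    t_m:=\frac mM,
    \qquad
    B_m:=[t_{m-1},t_m),
    \qquad
    a_m:=\frac{t_{m-1}+t_m}{2}.
\]
Before the data $(X_i,Y_i)_{i=1}^N$ are seen, the indices are split into groups
$\mathcal I_0,\ldots,\mathcal I_{M-1}$ of sizes
$n_j\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$. Each example in
$\mathcal I_j$ is queried once, at $t_j$. For $m=1,\ldots,M$, set
\begin{equation}
\label{eq:bin}
    \hD_m:=
    \frac1{n_{m-1}}\sum_{i\in\mathcal I_{m-1}}(Y_i-a_m)Q_{t_{m-1}}(X_i)
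    -\frac1{n_m}\sum_{i\in\mathcal I_m}(Y_i-a_m)Q_{t_m}(X_i),
\end{equation}
where the second average is read as $0$ for $m=M$, in agreement with $Q_1=0$.
The estimator is
\[
    \CE:=\sum_{m=1}^M|\hD_m|.
\]

We write $\|Z\|:=(\E[Z^2])^{1/2}$ for a real random variable $Z$. A Lipschitz
calibration function is taken to be defined on all of $[0,1]$.\footnote{This is
no restriction. If $c_f$ is given and $L$-Lipschitz only on a set $A$ with
$\mathbb P(S\in A)=1$, then $s\mapsto\inf_{u\in A}\{c_f(u)+L|s-u|\}$ is an
$L$-Lipschitz function on $[0,1]$ that agrees with it on $A$
\citep{mcshane1934}.} The distribution of $S$ is arbitrary: it may have atoms
and may give some bins probability zero.

\section{Theoretical Results}

\subsection{Consistency and Convergence Rate}
\label{sec:main}

The statement below is Theorem~1 of \citet{plaud2026}, with an explicit
constant and with their condition $N\ge2M$ relaxed to $N\ge M$.

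\begin{tcolorbox}[colback=gray!10, colframe=gray!50, arc=2pt, boxrule=1pt]
\begin{theorem}[Error of the One-Bit Estimator]
\label{thm:main}
Suppose that the pairs $(X_i,Y_i)_{i=1}^N$ are i.i.d.\ with law $\mathcal D$,
that $N\ge M$, and that $c_f$ is $L$-Lipschitz. Then
\begin{equation}
\label{eq:main}
    \E\Big[\big(\CE-\TCE\big)^2\Big]
    \le
    \left(\sqrt{\frac{M^3}{N}}+\frac{L+\frac12}{M}\right)^{2}
    \le
    C_L\left(\frac{M^3}{N}+\frac1{M^2}\right),
\end{equation}
where $C_L=1+(L+\frac12)^2$. In particular, the mean squared error tends to
zero as $N\to\infty$ if $M\propto N^\alpha$ with $0<\alpha<1/3$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Let $\one_m:=\one\{S\in B_m\}$ and $p_m:=\E[\one_m]$. The number
$\E[|c_f(S)-S|\one_m]$ lies between the minimum and the maximum of the
continuous function $s\mapsto p_m|c_f(s)-s|$ on $[t_{m-1},t_m]$, so it is the
value of this function at some point $\xi_m$ of that interval. Summing over $m$,
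\begin{equation}
\label{eq:exact}
    \TCE=\sum_{m=1}^M|v_m|,
    \qquad\text{where } v_m:=p_m\big(c_f(\xi_m)-\xi_m\big).
\end{equation}

We compare $\hD_m$ with $v_m$. Since $Q_{t_{m-1}}(X)-Q_{t_m}(X)=\one_m$, we have
$\E[\hD_m]=\E[(Y-a_m)\one_m]=\E[(c_f(S)-a_m)\one_m]$. Now
$|\xi_m-a_m|\le1/(2M)$, and $|S-\xi_m|\le1/M$ when $S\in B_m$, so
\[
    \big|\E[\hD_m]-v_m\big|
    =\Big|\E\big[\big(c_f(S)-c_f(\xi_m)+\xi_m-a_m\big)\one_m\big]\Big|
    \le\frac{L+\frac12}{M}\,p_m .
\]
The summands in Equation~\eqref{eq:bin} are independent. They lie in
$[-a_m,1-a_m]$, an interval of length one, so each has variance at most $1/4$.
Each group contains at least $\lfloor N/M\rfloor\ge N/(2M)$ of them, whence
$\operatorname{Var}(\hD_m)\le2\cdot\frac14\cdot\frac{2M}{N}=\frac MN$.

By Equation~\eqref{eq:exact}, the triangle inequality for $\|\cdot\|$, and
$\big||x|-|y|\big|\le|x-y|$,
\[
    \big\|\CE-\TCE\big\|
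    \le\sum_{m=1}^M\big\|\hD_m-v_m\big\|
    \le\sum_{m=1}^M\left(\sqrt{\frac MN}+\frac{L+\frac12}{M}\,p_m\right)
    =\sqrt{\frac{M^3}{N}}+\frac{L+\frac12}{M}.
\]
Squaring gives the first inequality in Equation~\eqref{eq:main}, and the second
is Cauchy--Schwarz. For $M\propto N^\alpha$ the bound is
$\mathcal O(N^{3\alpha-1}+N^{-2\alpha})$, which tends to zero when
$0<\alpha<1/3$.
\end{proof}

Taking $M\asymp N^{1/5}$ recovers the rate $\mathcal O(N^{-2/5})$ of
\citet{plaud2026}.

\medskip\noindent\textbf{Remark.}
The original proof moves from $\hD_m$ to its mean, then to $\E[(Y-S)\one_m]$,
and then, after taking absolute values, to $\E[|c_f(S)-S|\one_m]$. Each move
produces a bias term, and the last one is the cancellation within the bin.
Here the point $\xi_m$ is chosen for the \emph{absolute} residual, so
Equation~\eqref{eq:exact} is an identity and there is no cancellation to bound.
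Moreover, the bin errors are added directly in root mean square. Neither the
mean nor the variance of $\CE$ is ever needed, and the dependence between
neighboring bins, which share a group of samples, plays no role. This is why
the Efron--Stein step disappears.

\subsection{Tightness of the Bound}
\label{sec:tight}

One might expect the triangle inequality over $M$ bins to be wasteful. The next
result shows that both terms of Equation~\eqref{eq:main} are needed. It
confirms, in the worst-case sense, the tightness that \citet{plaud2026}
suggested from a heuristic argument and from simulations.

\begin{tcolorbox}[colback=gray!10, colframe=gray!50, arc=2pt, boxrule=1pt]
\begin{proposition}[A Matching Example]
\label{prop:tight}
Let $N\ge M\ge2$. Suppose that $f$ is constant and equal to $1-1/M$, and that
$Y$ is a fair coin, so that $c_f\equiv1/2$. Then
\[
    \E\Big[\big(\CE-\TCE\big)^2\Big]\ge\frac{M^3}{48N}+\frac1{4M^2}.
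\]
\end{proposition}
\end{tcolorbox}

Appendix~\ref{app:tight} contains the proof. In this example the first $M-1$
bins are empty, so their estimates are pure noise, and the absolute values make
all of this noise push the estimator upward. For every fixed $L\ge0$ and all
$2\le M\le N$, the worst-case mean squared error of $\CE$ is therefore of exact
order $M^3/N+M^{-2}$.

\section{Discussion and Conclusion}

Once the TCE is written as a sum of $M$ absolute values, the analysis of the
one-bit estimator reduces to a single bin. Each bin estimate has standard
deviation at most $\sqrt{M/N}$, and its mean is within $(L+\frac12)p_m/M$ of
its target. Adding these two quantities over the bins gives the theorem. The
access model enters only through these two moments, so the same argument applies
to any other way of estimating the bin contributions for which they can be
bounded.

\begin{thebibliography}{10}

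\bibitem[Fujisawa and Futami(2025)]{fujisawa2025}
M.~Fujisawa and F.~Futami.
\newblock PAC-Bayes analysis for recalibration in classification.
\newblock In \emph{International Conference on Machine Learning}, 2025.
arXiv:2406.06227.

\bibitem[Futami and Fujisawa(2024)]{futami2024}
F.~Futami and M.~Fujisawa.
\newblock Information-theoretic generalization analysis for expected
calibration error.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024.
arXiv:2405.15709.

\bibitem[Guo et~al.(2017)]{guo2017}
C.~Guo, G.~Pleiss, Y.~Sun, and K.~Q. Weinberger.
\newblock On calibration of modern neural networks.
\newblock In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Jiao et~al.(2018)]{jiao2018}
J.~Jiao, Y.~Han, and T.~Weissman.
\newblock Minimax estimation of the $L_1$ distance.
\newblock \emph{IEEE Transactions on Information Theory}, 64(10), 2018.
arXiv:1705.00807.

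\bibitem[Kumar et~al.(2019)]{kumar2019}
A.~Kumar, P.~Liang, and T.~Ma.
\newblock Verified uncertainty calibration.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2019.
arXiv:1909.10155.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
\newblock On estimation of the $L_r$ norm of a regression function.
\newblock \emph{Probability Theory and Related Fields}, 113(2):221--253, 1999.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane.
\newblock Extension of range of functions.
\newblock \emph{Bulletin of the American Mathematical Society},
40(12):837--842, 1934.

\bibitem[Naeini et~al.(2015)]{naeini2015}
M.~P. Naeini, G.~F. Cooper, and M.~Hauskrecht.
\newblock Obtaining well calibrated probabilities using Bayesian binning.
\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2015.

\bibitem[Plaud et~al.(2026)]{plaud2026}
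R.~Plaud, A.~Saillenfest, M.~Labeau, T.~Bonald, and W.~Waegeman.
\newblock Evaluating and recalibrating probabilistic classifiers from one-bit
threshold queries.
\newblock arXiv:2609.05125, 2026.

\end{thebibliography}

\appendix

\section{Limitations}

Proposition~\ref{prop:tight} concerns the estimator $\CE$, and its example
depends on $M$. It does not exclude faster convergence at a fixed distribution,
nor a better rate for another one-bit estimator. We also do not claim that the
dependence of $C_L$ on $L$ is optimal. The results of \citet{plaud2026} on
proper scoring rules and Temperature Scaling are independent of their Theorem~1
and are not revisited here.

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

Here $\TCE=\frac12-\frac1M$. The score equals $t_{M-1}$, so every query at
$t_0,\ldots,t_{M-1}$ returns $1$. Writing $\overline Y_j$ for the average label
in $\mathcal I_j$, Equation~\eqref{eq:bin} becomes
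\[
    \hD_m=\overline Y_{m-1}-\overline Y_m\quad(m<M),
    \qquad
    \hD_M=\overline Y_{M-1}-a_M .
\]

\paragraph{Last bin.}
Since $a_M=1-\frac1{2M}$,
\[
    \E\big[|\hD_M|\big]\ge\big|\E[\hD_M]\big|
    =\frac12-\frac1{2M}=\TCE+\frac1{2M}.
\]

\paragraph{Empty bins.}
Fix $m<M$. Then $Z:=\hD_m=\sum_i w_i\varepsilon_i$, where the
$\varepsilon_i=2Y_i-1$ are independent uniform signs, $w_i=1/(2n_{m-1})$ on
$\mathcal I_{m-1}$, $w_i=-1/(2n_m)$ on $\mathcal I_m$, and $w_i=0$ elsewhere.
As $n_j\le\lceil N/M\rceil\le2N/M$,
\[
    \sigma^2:=\E[Z^2]=\frac1{4n_{m-1}}+\frac1{4n_m}\ge\frac M{4N}.
\]
We follow the classical fourth-moment proof of Khintchine's inequality.
Expanding gives $\E[Z^4]=3\sigma^4-2\sum_iw_i^4\le3\sigma^4$, and H\"older's
inequality gives $\sigma^2\le(\E[|Z|])^{2/3}(\E[Z^4])^{1/3}$. Hence
$\E[|Z|]\ge\sigma/\sqrt3\ge\sqrt{M/(12N)}$.

\paragraph{Sum over the bins.}
There are $M-1\ge M/2$ empty bins, so
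\[
    \big\|\CE-\TCE\big\|
    \ge\E\big[\CE\big]-\TCE
    \ge\sqrt{\frac{M^3}{48N}}+\frac1{2M}.
\]
Squaring and dropping the cross term proves the proposition. \qed

\end{document}
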